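# Sequential Capacity of Quantum Processes behind Noisy Ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a noiseless internal memory shield the sequential capacity of a quantum process from noise on its inputs and outputs? Without noise, Wang showed that processes with $K$ transitions and fixed memory have capacity of order $K\log K$. We pass every input and output through a known channel, keep the memory perfect, and allow all transitions. The answer depends on the support of the noise rather than its strength. If the noise can carry an unambiguous signal with any positive probability, one memory qubit and one memory bit retain the order $K\log K$. If it contains any depolarizing component, every fixed memory gives capacity $O(K\log\log K)$, and a classical program of that length simulates the process against all adaptive testers. These two cases exhaust classical noise, replacement noise and qubit thermal relaxation. In particular, the logarithm survives relaxation of any strength below one at zero temperature and is lost at every fixed positive temperature. It returns exactly when the thermal population is polynomially small in $K$.

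## I. Introduction

Sequential response capacity is the depth to which adaptively chosen experiments can keep splitting a class of processes by a fixed probability gap. It is the sequential fat-shattering dimension [2] of their response functions. For $K$ transitions and fixed internal memory, Wang [1] proved that it has order $K\log K$, matching the covering bound of Raza et al. [3]. Classical processes reach only order $K$.

Ref. [1] also shows that residual phase noise removes the logarithm from a family of phase sequences. In that family the memory is a classical address, and the unknown phases act on the noisy visible qubit. A general process has another option. It can accumulate phases in its quantum memory and use the noisy ports only to exchange instructions with the tester. Does this save the logarithm?

The usual converse for noisy channels simulates each use from a small program [4, 5]. It does not apply here, because a transition may contain an arbitrary noiseless unitary on the memory, and these unitaries have no common finite exact program [6]. Covering does not help either, since $K$ independent noisy coins already have metric entropy of order $K\log K$. In the other direction, standard interactive coding [7] uses memory that grows with $K$.

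Mann et al. [8] study Heisenberg scaling in the presence of an inaccessible finite memory, with one unknown parameter. Recent bounds for noisy temporal processors [9, 10] concern recall and regression by a single device. We know of no earlier bound of order $o(K\log K)$ for the full finite-memory class behind noisy ports.

Our lower bound borrows its synchronization from the alternating-bit protocol [11]. Its noise hypothesis is the quantum form of the condition that Asadi and Devroye [12] use for zero-error communication with noisy feedback. Our upper bound combines the hierarchical tensor format [13] with unbiased rounding, which is familiar from probabilistic gate synthesis [14]. The new step shows that local noise keeps the rounded process physical at all time scales simultaneously.

### A. Main results

Fix the dimensions and a gap $0<\gamma<1$. Call a channel *heralding* if some outcome of an output measurement is possible for one input and impossible for another. Call it *smoothing* if it has a depolarizing channel as a factor. For memory dimension $r\geq4$ and a nonconstant noise channel on both ports, we prove

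$$
C_\gamma=\Theta(K\log K)\quad\text{(heralding)},\qquad
\Omega(K)\leq C_\gamma\leq O(K\log\log K)\quad\text{(smoothing)}.
$$

The smoothing bound holds for every fixed $r$. It covers the entire interior of the set of channels, so generic noise removes the logarithm however weak it is. The heralding bound depends on the memory: under loss, memoryless processes have only linear capacity.

Sections III and IV state these laws and explain their mechanisms. Section V gives the crossover between them. Appendices A and B contain the two main proofs.

## II. Processes, ports, and two kinds of noise

We use the model of Ref. [1]. A process in $\mathcal P_{d,r}(K)$ has an initial state on $B_0M_0$ and channels $\Phi_t:A_tM_{t-1}\to B_tM_t$ for $1\leq t\leq K$. The ports $A_t,B_t$ have dimension $d\geq2$, and $\dim M_t\leq r$, classical records included. A tester $E$ interacts adaptively with the ports, using any finite workspace, and accepts with probability $f_P(E)$.

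Consider a binary tree of depth $L$ with a tester $E_u$ and a threshold $s_u$ at each node $u$. A class $\gamma$-shatters it if each path $x\in\{\pm1\}^L$ has one member $P_x$ with

$$
x_i\,[f_{P_x}(E_{x_{<i}})-s_{x_{<i}}]\geq\gamma/2\qquad(1\leq i\leq L).\tag{1}
$$

The largest such depth is $\operatorname{sfat}_\gamma$ of the class.

Let $\mathcal N,\mathcal M$ be channels on $\mathbb C^d$. Apply $\mathcal N$ to every input and $\mathcal M$ to every output of each process in $\mathcal P_{d,r}(K)$. Write $C_\gamma(K;r\,|\,\mathcal N,\mathcal M)$ for $\operatorname{sfat}_\gamma$ of the resulting class. Logarithms have base two, and $h_2$ is the binary entropy.

We use two results of Ref. [1]. First, the noisy class lies inside $\mathcal P_{d,r}(K)$, so its capacity is $O_{d,r,\gamma}(K\log(K+1))$ by Theorem III.1 there. Second, suppose each target has a program state $\sigma_P$ on a common $S$-dimensional space, and each tester has an effect $A_E$ with $|f_P(E)-\operatorname{Tr}A_E\sigma_P|\leq\gamma/4$ for all $P$. Lemma B.2 there gives

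$$
\operatorname{sfat}_\gamma\leq\frac{\log S}{1-h_2(1/2-\gamma/4)}.\tag{2}
$$

Approximation by mixtures of $S$ fixed processes is the case of diagonal programs.

**Definition II.1 (Heralding and smoothing).** A channel $\mathcal N$ is *heralding with probability* $a>0$ if there are states $\rho_0,\rho_1$ and an effect $F$ with

$$
\operatorname{Tr}F\mathcal N(\rho_0)=0,\qquad \operatorname{Tr}F\mathcal N(\rho_1)=a.
$$

It is *smoothing at rate* $p\in(0,1)$ if $\mathcal N=\mathcal N'\circ\mathcal D_p$ for a channel $\mathcal N'$, where $\mathcal D_p(\rho)=(1-p)\rho+p\operatorname{Tr}(\rho)\mathbb 1/d$.

Each property persists when its parameter is decreased.

**Lemma II.2 (Recognizing the two cases).** A channel is smoothing if and only if its Choi matrix is positive definite on $\mathbb C^d\otimes\operatorname{supp}\mathcal N(\mathbb 1)$. No channel is both smoothing and heralding. Each channel below is heralding under the stated condition and smoothing otherwise.

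1. *Classical noise*, $\rho\mapsto\sum_{x,y}N(y|x)\rho_{xx}|y\rangle\langle y|$. The condition is that $N(y|x)=0<N(y|x')$ for some $x,x',y$.
2. *Replacement noise*, $\rho\mapsto(1-\eta)\rho+\eta\sigma$ with $0<\eta<1$. The condition is that $\sigma$ is singular.
3. *Qubit thermal relaxation* with damping $0<\eta<1$ and equilibrium excited population $0\leq\bar n\leq1/2$. The condition is $\bar n=0$.

*Proof.* The only candidate for $\mathcal N'$ is

$$
\mathcal N'=\frac{\mathcal N-p\,\mathcal N(\mathbb 1/d)\operatorname{Tr}}{1-p}.\tag{3}
$$

It is completely positive for small $p$ exactly under the Choi condition. All outputs of a smoothing channel have the same support, which excludes heralding.

In case 1, the stated condition supplies $\rho_0,\rho_1,F$ as basis projectors. If it fails, the diagonal Choi matrix has the required support.

In case 2 with singular $\sigma$, take $\rho_0=\sigma$ and let $F=\rho_1$ project onto a kernel vector. For invertible $\sigma$, the Choi matrix dominates $\eta\,\mathbb 1\otimes\sigma>0$.

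In case 3, the Kraus operators are

$$
\sqrt{1-\bar n}\operatorname{diag}(1,\sqrt{1-\eta}),\quad \sqrt{(1-\bar n)\eta}\,|0\rangle\langle1|,\quad \sqrt{\bar n}\operatorname{diag}(\sqrt{1-\eta},1),\quad \sqrt{\bar n\eta}\,|1\rangle\langle0|.
$$

They are linearly independent when $\bar n>0$. When $\bar n=0$, take $\rho_0=|0\rangle\langle0|$ and $F=\rho_1=|1\rangle\langle1|$. ∎

## III. Heralding noise and its handshake mechanism

**Theorem III.1 (Survival of the logarithm).** Let $\mathcal N,\mathcal M$ be heralding with probability $a$, and let $r\geq4$ and $0<\gamma<1$. There is $\kappa_\gamma>0$, depending only on $\gamma$, such that for all $K$ large enough in terms of $a$ and $\gamma$,

$$
C_\gamma(K;r\,|\,\mathcal N,\mathcal M)\geq\kappa_\gamma\,\frac{a^2}{\log(2/a)}\,K\log K.\tag{4}
$$

At fixed $d,r,a,\gamma$, the capacity is therefore $\Theta(K\log K)$.

*Proof.* Appendix A builds noisy phase queries, arranges them in a tree with few incorrect nodes, and extracts a shattered tree. The upper bound is that of Ref. [1]. ∎

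The tester asks the process to add selected phases to a hidden qubit. A constant fraction of these requests is lost, and the time-dependent transitions move on to other phases. The tester does not repair the losses. One toggling memory bit lets it learn *exactly which* requests succeeded, so it can cancel the parts of those phases that earlier tree labels have revealed. The losses then add noise only through the unrevealed parts. As these shrink, the queries can become longer, and each of $\Theta(\log K)$ length scales supplies $\Omega(K)$ labels.

The next proposition separates the roles of the memory and the input port.

**Proposition III.2 (No memory, or no input noise).** Fix $0<\gamma<1$.

1. If $\mathcal M$ is replacement noise with any $\sigma$, then $C_\gamma(K;1\,|\,\mathcal N,\mathcal M)=O_{d,\eta,\gamma}(K)$ for every $\mathcal N$.
2. If $\mathcal M$ is any fixed nonconstant channel and $r\geq2$ is fixed, then $C_\gamma(K;r\,|\,\mathrm{id},\mathcal M)=\Theta(K\log K)$.

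*Proof.* Part 1 uses the method of Ref. [4], which absorbs program failure into the noise. Probabilistic port-based teleportation with $s$ ports gives each channel $\Phi$ a program of dimension $d^{2s}$ whose flagged successful branch is $q\Phi$, with $q=s/(s+d^2-1)$. See Ref. [15] and the proof of Proposition H.5 in Ref. [1].

Choose $s$ with $q\geq1-\eta$. Keep a successful output with probability $(1-\eta)/q$, and emit $\sigma$ in all other cases. This implements $\mathcal M\circ\Phi$ exactly. Apply it to each $\Phi_t\circ\mathcal N$, store the initial state, and use Eq. (2).

Part 2 is proved at the end of Appendix A. ∎

Thus noise on the outputs alone, as in the Pauli family of Ref. [1], cannot remove the logarithm from the full class with a memory qubit, unless it erases the outputs completely.

## IV. Smoothing noise and a classical program

**Theorem IV.1 (Loss of the logarithm).** Let $\mathcal N,\mathcal M$ be smoothing at rate $p$, and put

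$$
\lambda=\log(2d/p),\qquad k=\max\{d^4,\,r^4+1\}.
$$

Let $0<\epsilon<1$, and let $\ell\leq K+1$ be a power of two. There are $S$ fixed causal processes such that each process in the noisy class agrees with one mixture of them within $\epsilon$ on every tester, where

$$
\log S\leq2(K+1)\left[k^3\bigl(2\lambda\log\ell+3\log k\bigr)+\frac{k^2}{\ell}\log\frac{3(K+1)}{\epsilon}\right].\tag{5}
$$

Consequently, uniformly in $K$ and $p$,

$$
C_\gamma(K;r\,|\,\mathcal N,\mathcal M)=O_{d,r,\gamma}\!\left(K\lambda\,\log\!\left[2+\frac{\log(K+1)}{\lambda}\right]\right).\tag{6}
$$

At fixed $p$, this is $O(K\log\log K)$.

*Proof.* Appendix B proves Eq. (5). Take $\epsilon=\gamma/4$, and let $\ell$ be the largest power of two not exceeding $1+\lambda^{-1}\log(K+1)$. Then $\ell^{-1}\log(K+1)\leq2\lambda$, and Eq. (2) gives Eq. (6). ∎

An interval of transitions is connected to the rest of the process by two memory wires. Its possible behaviours on the ports therefore span a space of dimension at most $r^4$, whatever its length. A bounded number of real coefficients describes this space in terms of the spaces of the interval's two halves.

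We round these coefficients without bias. For an interval of length $s$, the rounding error acts as a small linear map on the ports of that interval, with no action on the memory. All these ports are depolarized together with probability $p^{2s}$. This leaves enough positivity to absorb an error of size $2^{-O(\lambda s)}$. Each interval then costs $O(\lambda s)$ bits, and each dyadic scale costs $O(\lambda K)$ bits.

At length $\ell\approx\log K$, there are so few intervals that their remaining coefficients can be stored to precision $1/K$. Only $\log\log K$ scales are used.

The fixed processes in the theorem may have large memory, as in the dictionary model of Ref. [1]. The explicit bound also allows $r$ to grow. At fixed $d,p,\gamma$, the capacity remains $o(K\log K)$ for $r\leq(\log K)^{1/13}$.

## V. The dichotomy and its crossover

A nonconstant output channel always gives capacity $\Omega(K)$ for $\gamma<1$. The process transmits independent bits, repeating each a constant number of times, and a tester decodes one chosen bit. Together with Lemma II.2 and the two theorems, this proves Table I.

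**Table I.** Capacity with the same nonconstant noise on both ports, at fixed $r\geq4$ and $0<\gamma<1$. The two columns exhaust each family.

| Noise | $\Theta(K\log K)$ | Between $\Omega(K)$ and $O(K\log\log K)$ |
|---|---|---|
| Classical | Some possible output rules out some input | All inputs have the same possible outputs |
| Replacement by $\sigma$ | $\sigma$ singular, as in loss | $\sigma$ invertible, as in depolarization |
| Thermal relaxation | Zero temperature | Positive temperature |

We next determine how close to heralding the noise must be for a given horizon.

**Corollary V.1 (Crossover).** Let $\mathcal N_0$ be heralding, let $\mathcal N_1$ have a positive definite Choi matrix, and set $\mathcal N_p=(1-p)\mathcal N_0+p\mathcal N_1$. Fix $r\geq4$ and $0<\gamma<1$. There are constants $c,c',p_0>0$ such that, whenever $1/K\leq p\leq p_0$,

$$
cK\log\frac1p\;\leq\;C_\gamma(K;r\,|\,\mathcal N_p,\mathcal N_p)\;\leq\;c'K\log\frac1p\cdot\log\!\left[1+\frac{\log K}{\log(1/p)}\right].\tag{7}
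$$

In this range, the capacity has order $K\log K$ if and only if $p\leq K^{-\Omega(1)}$.

*Proof.* Let $b>0$ be the least eigenvalue of the unnormalized Choi matrix of $\mathcal N_1$. By Eq. (3), $\mathcal N_p$ is smoothing at rate $bp$. Equation (6) gives the upper bound.

For the lower bound, divide the run into $\lfloor K/m\rfloor$ segments of length $m=\lfloor(1-\gamma)/(8p)\rfloor$. In each segment, reset the memory and run an independent copy of the family of Appendix A, built for $\mathcal N_0$ and gap $(1+\gamma)/2$. That family has a fixed initial memory state and does not use the initial output. For small $p_0$, each copy shatters a tree of depth $\Omega(m\log m)$.

A tester for one segment ignores the others. Replacing $\mathcal N_0$ by $\mathcal N_p$ changes its response by at most $2mp\leq(1-\gamma)/4$, which leaves margin $\gamma/2$. Concatenating the trees proves the lower bound.

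The last assertion follows because $u\log(1+1/u)\to0$ as $u=\log(1/p)/\log K\to0$. ∎

Depolarizing noise is the case $\mathcal N_0=\mathrm{id}$ with $\mathcal N_1$ completely depolarizing. Thermal relaxation is affine in $\bar n$, so it is the case $p=2\bar n$, with endpoints $\bar n=0$ and $\bar n=1/2$. At low temperature, $\log(1/\bar n)$ has the order of the inverse temperature. Keeping the full logarithm therefore requires temperature $O(1/\log K)$ in units of the qubit energy.

## VI. Discussion

A perfect finite memory protects the logarithmic enhancement against loss and zero-temperature decay of any strength below one. No fixed memory protects it against generic noise on both ports.

Three questions remain open. First, we have not determined the exact order in the smoothing case. We expect it to be linear, but our proof pays $O(K)$ bits at each of $\log\log K$ scales. Second, some quantum channels are neither heralding nor smoothing. Pauli noise with exactly one vanishing probability is an example, and neither theorem decides it. Third, we do not classify pairs with one heralding port and one smoothing port, beyond Proposition III.2.

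## Appendix A: Phase trees over heralding ports

### 1. Queries with known losses

Sending $1$ or $0$ through a port means preparing the state $\rho_1$ or $\rho_0$ for that port. The receiver measures the corresponding effect $F$. A $1$ produces a click with probability $a$, and a $0$ never does. Put $\mu=a^2$.

**Lemma A.1 (Handshake queries).** For each $\epsilon>0$ there is $K_0=K_0(a,\epsilon)$ with the following property. If $K\geq4n+K_0$, there are processes $P_\theta$ with memory dimension four, indexed by $\theta\in\mathbb R^n$, and testers $E_{h,\hat\theta}$, indexed by $h\in\{-1,0,1\}^n$ and $\hat\theta\in\mathbb R^n$, whose noisy responses satisfy

$$
\left|f_{P_\theta}(E_{h,\hat\theta})-\frac{1+\mathbb E\sin\Xi}{2}\right|\leq2\epsilon,\qquad \Xi=\sum_{t=1}^n\xi_th_t(\theta_t-\hat\theta_t).\tag{A1}
$$

Here the $\xi_t$ are independent Bernoulli variables of mean $\mu$.

*Proof.* The memory is a qubit initialized in $|+\rangle$ and a bit $b$ initialized to zero.

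A *frame of angle* $\alpha$ consists of two transitions. If the first input clicks, the process applies $\operatorname{diag}(1,e^{i\alpha})$ to the qubit and flips $b$. It discards the second input. Its two outputs send $(1,0)$ if the updated bit is zero and $(0,1)$ otherwise. An output click is thus a *report* of $b$, and a report is never wrong.

We may describe frame $f$ by two Bernoulli variables $u_f,v_f$ of mean $a$, with all these variables independent. An input $1$ clicks when $u_f=1$, and the report arrives when $v_f=1$.

An *attempt* sends $1$ as the first input of a frame. Every other input is $0$. The tester obeys one rule: it may attempt frame $f$ only if $v_{f-1}=1$. There is then at most one attempt between consecutive reports. By comparing reports, the tester knows at each report exactly which earlier attempts succeeded.

Set $\nu=\lceil\pi/(2\epsilon)\rceil$, and let $w$ be chosen below. The process runs four stages.

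1. One frame of angle zero, which the tester does not attempt.
2. Data frames of angles $\theta_1,-\theta_1,\ldots,\theta_n,-\theta_n$.
3. A sequence of $w$ correction frames, each of angle $2\pi/\nu$.
4. One transition that measures the qubit in the basis $(|0\rangle\pm i|1\rangle)/\sqrt2$ and writes the outcome into $b$, followed by $w$ frames that only report.

This takes $4n+4w+3$ transitions. Any remaining transitions are idle.

For each $t$ with $h_t\neq0$, the tester attempts the frame of the $t$th data pair with sign $h_t$, provided the rule permits. If that frame is $f$, the success indicator is $\xi_t=v_{f-1}u_f$. These indicators are independent and have mean $\mu$.

At the first report in stage 3, the tester knows all these indicators. It chooses $j\in\{0,\ldots,\nu-1\}$ with $2\pi j/\nu$ within $\pi/\nu$ of $-\sum_t\xi_th_t\hat\theta_t$ modulo $2\pi$. It then attempts correction frames whenever permitted, as long as fewer than $j$ have succeeded. It knows the current count at each attempt, so it cannot overshoot. It obtains exactly $j$ successes if at least $\nu$ of the $w-1$ independent products $v_{f-1}u_f$ within stage 3 equal one.

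Choose $w=w(a,\epsilon)$ so that, with probability at least $1-\epsilon$, this happens and some report arrives in stage 4. The tester accepts if it receives a report of the $+$ outcome. On the event just described, the measured qubit has relative phase $\phi$ within $\pi/\nu$ of $\Xi$ modulo $2\pi$, and the acceptance probability is $(1+\sin\phi)/2$. The total error is at most $\epsilon+\pi/(2\nu)\leq2\epsilon$. ∎

### 2. Trees with a few incorrect nodes

The following counting argument adapts the standard optimal algorithm and its expert encoding [16, 17].

**Lemma A.2 (Pruning).** Take a tree of depth $L$ and assign a witness $P_x$ from a class $\mathcal F$ to each path. Call level $i$ *bad* for $x$ if Eq. (1) fails there. If a uniformly random path has at most $L/8$ bad levels on average, then $\operatorname{sfat}_\gamma\mathcal F\geq L/12$.

*Proof.* Put $C=\operatorname{sfat}_\gamma\mathcal F$. We may assume $C\leq L/2$. Follow a path while maintaining a subclass $\mathcal V$, initially $\mathcal F$. At the current node, let $\mathcal V^{\pm}$ be the members that meet the margin with label $\pm1$. Guess the label whose subclass has larger $\operatorname{sfat}_\gamma$. Give the empty class value $-1$ and break ties by a fixed rule.

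After a wrong guess at a good level $i$, put $i$ in a set $S_1$ and replace $\mathcal V$ by $\mathcal V^{x_i}$. After a wrong guess at a bad level, put $i$ in a set $S_2$. Make no other updates.

The witness $P_x$ always remains in $\mathcal V$. At an update, both subclasses shatter trees of depth $\operatorname{sfat}_\gamma\mathcal V^{x_i}$, and the current node joins them into a deeper tree. Each update therefore lowers $\operatorname{sfat}_\gamma\mathcal V$, so $|S_1|\leq C$. Also, $\mathbb E|S_2|\leq L/8$.

The pair $(S_1,S_2)$ determines $x$, since it lets us replay the procedure. Subadditivity and concavity of entropy give

$$
L=H(x)\leq Lh_2(C/L)+Lh_2(1/8).
$$

Since $h_2(1/12)+h_2(1/8)<0.96$, we obtain $C\geq L/12$. ∎

### 3. Proof of Theorem III.1

Set $\epsilon=(1-\gamma)/48$, and let $g$ be the least power of two with $g-1\geq5/(4\mu\epsilon)$. Put

$$
n_0=\lfloor(K-K_0)/4\rfloor,\qquad J=\lfloor\log_gn_0\rfloor,\qquad n=g^J\lfloor n_0/g^J\rfloor\geq n_0/2.
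$$

For $1\leq j\leq J$, split $\{1,\ldots,n\}$ into blocks of length $g^j$. On each block, take $g^{j-1}$ rows of a Hadamard matrix of order $g^j$, extended by zero. These are the vectors of *scale* $j$. There are $n/g$ of them, they are mutually orthogonal, and each has squared norm $g^j$.

List all the vectors by increasing scale as $h^{(1)},\ldots,h^{(L)}$, where $L=Jn/g$. With $\beta=\pi/(2\mu)$, assign to the path $x$ the single process $P_{\theta(x)}$ given by

$$
\theta(x)=\beta\sum_{i=1}^Lx_i\frac{h^{(i)}}{\|h^{(i)}\|^2}.\tag{A2}
$$

At level $i$, use threshold $1/2$ and tester $E_{h^{(i)},\hat\theta}$, where $\hat\theta$ is the sum of the first $i-1$ terms of Eq. (A2). This tester depends only on $x_{<i}$.

Let $x$ be uniform, let $h=h^{(i)}$ have scale $j$, and write $\varrho=\theta(x)-\hat\theta$. Conditional on $x$,

$$
\mathbb E_\xi\Xi=\frac\pi2x_i+\frac\pi2\sum_{i'>i}x_{i'}\frac{\langle h,h^{(i')}\rangle}{\|h^{(i')}\|^2},\qquad
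\operatorname{Var}_\xi\Xi\leq\mu\sum_{t:\,h_t\neq0}\varrho_t^2.
$$

Other vectors of scale $j$ contribute nothing to the sum over $i'$. By Bessel's inequality at each higher scale, its mean square is at most

$$
\sum_{j'>j}g^{j-j'}\leq\frac1{g-1}.
$$

Each coordinate lies in the support of $g^{j'-1}$ vectors of scale $j'$, so

$$
\mathbb E_x\varrho_t^2\leq\beta^2\sum_{j'\geq j}g^{-j'-1}\leq\frac{\beta^2g^{-j}}{g-1}.
$$

The support of $h$ has size $g^j$. Combining the two estimates gives

$$
\mathbb E_{x,\xi}\left(\Xi-\frac\pi2x_i\right)^2\leq\frac{\pi^2(1+1/\mu)}{4(g-1)}\leq\frac5{\mu(g-1)}\leq4\epsilon.\tag{A3}
$$

Let $f$ be the response at this node and put $e_i=\tfrac12-x_i(f-\tfrac12)\geq0$. We have

$$
x_i\sin\Xi=\cos(\Xi-\pi x_i/2)\geq1-\tfrac12(\Xi-\pi x_i/2)^2.
$$

Equations (A1) and (A3) therefore give $\mathbb Ee_i\leq3\epsilon$. Level $i$ is bad only if $e_i>(1-\gamma)/2$. By Markov's inequality, this has probability at most $6\epsilon/(1-\gamma)=1/8$.

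Lemma A.2, applied to these processes and testers, gives a shattered tree of depth at least $Jn/(12g)$. Since $g=O_\gamma(a^{-2})$, Eq. (4) follows for large $K$. ∎

*Proof of Proposition III.2, part 2.* With noiseless inputs, every attempt succeeds. Omit the bit $b$, the reports and the waiting rule. Store the final measurement outcome in the qubit, and transmit it by repeatedly preparing one of two states with different images under $\mathcal M$. A constant number of repetitions gives decoding error at most $\epsilon$. Equation (A1) then holds with $\mu=1$ and memory dimension two, and the same tree applies. ∎

## Appendix B: Rounding a process behind smoothing ports

We prove Eq. (5). Write $\mathcal N=\mathcal N'\circ\mathcal D_p$ and $\mathcal M=\mathcal M'\circ\mathcal D_p$. Absorb $\mathcal N'$ into the transitions, and apply $\mathcal M'$ to the outputs of the fixed processes. It thus suffices to treat $\mathcal N=\mathcal M=\mathcal D_p$.

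Pad every memory to dimension $r$. Regard the initialization as an extra slot that discards a dummy input and a dummy memory. Append idle slots to obtain $\lceil(K+1)/\ell\rceil$ blocks of $\ell$ slots. Each original tester extends to this padded interface by supplying fixed dummy inputs and ignoring the extra outputs.

### 1. Blocks and their causal constraints

For an interval $I$ of slots, let $\mathsf H_I$ be the real space of Hermitian operators on $\bigotimes_{t\in I}A_tB_t$. Give it the inner product $\tau(XY)$, where $\tau$ is the normalized trace. Define

$$
\mathsf Z_t=\{X\in\mathsf H_t:\operatorname{Tr}_{B_t}X=0\}.
$$

For $I$ split into an earlier part $I_1$ and a later part $I_2$, define recursively

$$
\mathsf Z_I=\mathsf H_{I_1}\otimes\mathsf Z_{I_2}+\mathsf Z_{I_1}\otimes\mathbb 1.\tag{B1}
$$

This space does not depend on the split and is orthogonal to $\mathbb 1$.

A *block* on $I$ also receives a memory $M_{\rm in}$ with its first input and emits $M_{\rm out}$ with its last output. We represent it by its unnormalized Choi operator multiplied by $rd^{|I|}$. This is an element $\mathbf J\in\mathsf H_I\otimes\mathsf L$, where $\mathsf L=\operatorname{Herm}(M_{\rm in}M_{\rm out})$ has dimension $r^4$.

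By the realization theorem for quantum combs [18], $\mathbf J$ is implemented by a sequence of channels with some finite memory if and only if

$$
\mathbf J\geq0,\qquad \tfrac1r\operatorname{Tr}_{M_{\rm out}}\mathbf J-\mathbb 1\in\mathsf Z_I\otimes\operatorname{Herm}(M_{\rm in}).\tag{B2}
$$

The second condition is the usual chain of partial-trace identities, solved from the last slot backward. We call such a block *valid*.

Depolarizing an input acts on a Choi operator through the transposed map, which is again $\mathcal D_p$. The noise on $I$ therefore acts as

$$
\mathcal Q_I=(\mathcal D_p\otimes\mathcal D_p)^{\otimes I}.
$$

This map is a contraction on $\mathsf H_I$, fixes $\mathbb 1$, and preserves $\mathsf Z_I$.

### 2. Interval spaces

Fix a target and one of its blocks of length $\ell$. Organize the block's dyadic subintervals as a binary tree. Let $\mathbf J_I$ be the noiseless block formed by the target's transitions in $I$.

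For a leaf, set $W_I=\mathsf H_I$. Otherwise, let $W_I$ be the span of $\mathbb 1$ and the $r^4$ coefficients of $\mathbf J_I$ in a basis of $\mathsf L$. Set $Z_I=W_I\cap\mathsf Z_I$.

**Lemma B.1 (Nesting).** Every node has $\dim W_I\leq k$. If $I$ has children $I_1,I_2$, then

$$
W_I\subseteq W_{I_1}\otimes W_{I_2},\qquad Z_I\subseteq W_{I_1}\otimes Z_{I_2}+Z_{I_1}\otimes\mathbb 1.\tag{B3}
$$

*Proof.* The dimension bound follows from the definition. The operator $\mathbf J_I$ is obtained from $\mathbf J_{I_1}\otimes\mathbf J_{I_2}$ by contracting the intermediate memory, which is a real bilinear operation on the two $\mathsf L$ factors. This gives the first inclusion.

For $X\in Z_I$, use Eq. (B1) to write $X=X'+Y\otimes\mathbb 1$, with $X'\in\mathsf H_{I_1}\otimes\mathsf Z_{I_2}$ and $Y\in\mathsf Z_{I_1}$. Then $Y=(\mathrm{id}\otimes\tau)X\in W_{I_1}$, so $Y\in Z_{I_1}$. Since $\mathbb 1\in W_{I_2}$,

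$$
X'\in(W_{I_1}\otimes W_{I_2})\cap(\mathsf H_{I_1}\otimes\mathsf Z_{I_2})=W_{I_1}\otimes Z_{I_2}.
$$

This gives the second inclusion. ∎

Choose an orthonormal basis of each $W_I$ that contains $\mathbb 1$ and a basis of $Z_I$. At the leaves, use one fixed basis for all targets. Let $U_I:\mathbb R^{\dim W_I}\to\mathsf H_I$ be the isometry with these columns. At an internal node,

$$
U_I=(U_{I_1}\otimes U_{I_2})\,T_I,
$$

where $T_I$ is a real isometry with at most $k^3$ entries, all in $[-1,1]$.

### 3. Unbiased rounding

For an internal node of length $s$, put

$$
N_s=\lceil k^{3/2}(2d/p)^{2s}\rceil.
$$

Round each entry of $T_I$ randomly to an adjacent point of $N_s^{-1}\mathbb Z$, preserving its mean. Make all these choices independently, and call the result $T_I'$. Entries equal to zero or one do not change. Define

$$
\Delta_I=(U_{I_1}\otimes U_{I_2})(T_I'-T_I)\,U_I^{\mathsf T}.
$$

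This is a linear map on $\mathsf H_I$ with mean zero. Its Hilbert–Schmidt norm satisfies

$$
\|\Delta_I\|_{\rm HS}\leq k^{3/2}/N_s\leq(p/2d)^{2s}.\tag{B4}
$$

Set $G_I=\mathrm{id}$ at the leaves, and at internal nodes set

$$
G_I=(G_{I_1}\otimes G_{I_2})(\mathrm{id}+\Delta_I).
$$

**Lemma B.2 (Noise absorbs the rounding).** At every node, $\mathbb EG_I=\mathrm{id}$. The following also hold for every rounding outcome.

1. The subspace $G_IW_I$ is determined by the rounded matrices at and below $I$.
2. $G_I\mathbb 1=\mathbb 1$ and $G_IZ_I\subseteq\mathsf Z_I$.
3. The map $\mathcal Q_IG_I$ is completely positive.

*Proof.* The expectation follows by induction from independence. Part 1 follows from the fixed leaf bases and the identity

$$
G_IU_I=(G_{I_1}U_{I_1}\otimes G_{I_2}U_{I_2})\,T_I'.
$$

For part 2, the column of $T_I$ that represents $\mathbb 1$ is a standard basis vector, so it is unchanged. The space $W_{I_1}\otimes Z_{I_2}+Z_{I_1}\otimes\mathbb 1$ is spanned by a subset of the product basis. By Eq. (B3), the columns representing $Z_I$ vanish outside this subset. Rounding preserves zeros, so $\mathrm{id}+\Delta_I$ maps $Z_I$ into that space. By induction and Eq. (B1), $G_{I_1}\otimes G_{I_2}$ maps it into $\mathsf Z_I$.

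For part 3, let $s=|I|$. Extend a real linear map $G$ on $\mathsf H_I$ complex-linearly, and define

$$
\operatorname{Ch}(G)=d^{2s}\sum_{i,j}|i\rangle\langle j|\otimes G(|i\rangle\langle j|).
$$

This matrix is Hermitian, and it is positive exactly when $G$ is completely positive. It is multiplicative under tensor products and equals $\mathbb 1$ for the map $X\mapsto\tau(X)\mathbb 1$. Its operator norm is at most $d^{2s}\|G\|_{\rm HS}$.

Writing $\|G_I\|$ for the operator norm on $\mathsf H_I$, we prove by induction that

$$
\|G_I\|\leq2^{s-1},\qquad \operatorname{Ch}(\mathcal Q_IG_I)\geq2\,(p^2/2)^s\,\mathbb 1.\tag{B5}
$$

At a leaf, both ports are completely depolarized with probability $p^2$, which proves the claim.

At an internal node, put $\Gamma=\mathcal Q_{I_1}G_{I_1}\otimes\mathcal Q_{I_2}G_{I_2}$. The induction hypothesis gives

$$
\|\Gamma\|\leq2^{s-2},\qquad\operatorname{Ch}(\Gamma)\geq4(p^2/2)^s\,\mathbb 1.
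$$

We have $\mathcal Q_IG_I=\Gamma+\Gamma\Delta_I$, and Eq. (B4) gives

$$
\|\operatorname{Ch}(\Gamma\Delta_I)\|\leq d^{2s}\,2^{s-2}\,(p/2d)^{2s}=\tfrac14(p^2/2)^s.
$$

This proves the second inequality in Eq. (B5). The first follows from $\|\mathrm{id}+\Delta_I\|\leq2$. ∎

### 4. The finite dictionary

Let $I$ now be a whole block of length $\ell$, and define

$$
\mathbf J_I'=(\mathcal Q_IG_I\otimes\mathrm{id}_{\mathsf L})\,\mathbf J_I.
$$

Its mean is the noisy target block. It is positive by part 3 of Lemma B.2. The operator $\frac1r\operatorname{Tr}_{M_{\rm out}}\mathbf J_I-\mathbb 1$ has all its coefficients in both $W_I$ and $\mathsf Z_I$, hence in $Z_I$. Part 2 then gives the causal condition in Eq. (B2). Thus every $\mathbf J_I'$ is valid.

The block $\mathbf J'_I$ lies in the space $(\mathcal Q_IG_IW_I)\otimes\mathsf L$, of dimension at most $kr^4\leq k^2$. By part 1, the rounded matrices determine this space. Specifying the dimension and the entries at one node of length $s$ takes at most

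$$
\log k+k^3\log(2N_s+1)\leq k^3(2\lambda s+3\log k)
$$

bits, where we used $k\geq16$. There are fewer than $\ell$ internal nodes, and their lengths sum to $\ell\log\ell$. Over all targets and all rounding outcomes, the number of possible spaces therefore has logarithm at most

$$
k^3\ell\,(2\lambda\log\ell+3\log k).\tag{B6}
$$

Give blocks the strategy norm [19], with testers allowed access to $M_{\rm in}$ and $M_{\rm out}$. The distance between two valid blocks is twice their largest response difference. The valid blocks in any one of our spaces thus form a set of diameter at most two in dimension at most $k^2$. By volume comparison, they have a $\zeta$-net consisting of at most $(1+4/\zeta)^{k^2}$ valid blocks.

Fix one such net for each space, with $\zeta=2\epsilon/(K+1)$. The union of these nets is a target-independent list of valid blocks. Its size has logarithm at most

$$
k^3\ell\,(2\lambda\log\ell+3\log k)+k^2\log\frac{3(K+1)}\epsilon.\tag{B7}
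$$

The dictionary consists of all concatenations of listed blocks along their memory wires. The first memory is fixed and the last is discarded. Each entry is a causal process. There are at most $2(K+1)/\ell$ blocks in a run, so Eq. (B7) gives the size bound in Eq. (5).

It remains to check the error. Round the target's blocks independently. A tester's response is multilinear in the blocks, so the concatenation of the $\mathbf J'_I$ has exactly the noisy target response on average.

Now replace each $\mathbf J_I'$ by a nearest point of its net, one block at a time. At each replacement, the other valid blocks and the original tester together form a tester for the block being replaced. The response therefore changes by at most $\zeta/2$. There are at most $K+1$ replacements, so the total error is at most $\epsilon$. The resulting distribution on the dictionary does not depend on the tester, which proves Theorem IV.1. ∎

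## References

[1] Y. Wang, *Sequential Capacity of Quantum Processes with Finite Memory*, arXiv:2610.02068 (2026).

[2] A. Rakhlin, K. Sridharan, and A. Tewari, *Sequential complexities and uniform martingale laws of large numbers*, Probab. Theory Relat. Fields **161**, 111 (2015).

[3] A. Raza, M. C. Caro, J. Eisert, and S. Khatri, *Online learning of quantum processes*, arXiv:2406.04250 (2024).

[4] Z. Ji, G. Wang, R. Duan, Y. Feng, and M. Ying, *Parameter estimation of quantum channels*, IEEE Trans. Inf. Theory **54**, 5172 (2008).

[5] R. Demkowicz-Dobrzański, J. Kołodyński, and M. Guţă, *The elusive Heisenberg limit in quantum-enhanced metrology*, Nat. Commun. **3**, 1063 (2012).

[6] M. A. Nielsen and I. L. Chuang, *Programmable quantum gate arrays*, Phys. Rev. Lett. **79**, 321 (1997).

[7] L. J. Schulman, *Coding for interactive communication*, IEEE Trans. Inf. Theory **42**, 1745 (1996).

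[8] Z. Mann, N. Cao, R. Laflamme, and S. Zhou, *Quantum Error Corrected Non-Markovian Metrology*, arXiv:2503.07745 (2025).

[9] M. Baumann, J. Stein, and C. Linnhoff-Popien, *The Fundamental Memory Ceiling of Noisy Quantum Reservoirs*, arXiv:2610.26228 (2026).

[10] H. J. Li et al., *Learning capacity of noisy quantum temporal processors*, arXiv:2612.07737 (2026).

[11] K. A. Bartlett, R. A. Scantlebury, and P. T. Wilkinson, *A note on reliable full-duplex transmission over half-duplex links*, Commun. ACM **12**, 260 (1969).

[12] M. Asadi and N. Devroye, *The adaptive zero-error capacity for a class of channels with noisy feedback*, arXiv:1704.01215 (2017).

[13] W. Hackbusch and S. Kühn, *A new scheme for the tensor representation*, J. Fourier Anal. Appl. **15**, 706 (2009).

[14] S. Akibue, G. Kato, and S. Tani, *Probabilistic unitary synthesis with optimal accuracy*, ACM Trans. Quantum Comput. **5** (2024).

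[15] M. Studziński, S. Strelchuk, M. Mozrzymas, and M. Horodecki, *Port-based teleportation in arbitrary dimension*, Sci. Rep. **7**, 10871 (2017).

[16] N. Littlestone, *Learning quickly when irrelevant attributes abound*, Mach. Learn. **2**, 285 (1988).

[17] S. Ben-David, D. Pál, and S. Shalev-Shwartz, *Agnostic online learning*, in Proc. COLT (2009).

[18] G. Chiribella, G. M. D'Ariano, and P. Perinotti, *Theoretical framework for quantum networks*, Phys. Rev. A **80**, 022339 (2009).

[19] G. Gutoski, *On a measure of distance for quantum strategies*, J. Math. Phys. **53**, 032202 (2012).
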